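\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\numberwithin{equation}{section}

\newcommand{\Ep}{\mathrm{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\pp}{{\tilde p}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mT}{\mathcal{T}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{An Elementary Proof of the Uniform Bahadur Representation\\ for Many Functional Parameters in Z-Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

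\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the uniform Bahadur representation of Belloni, Chernozhukov, Chetverikov and Wei for many functional parameters defined by Neyman orthogonal moment conditions. The assumptions, the rate of the remainder, and the uniformity over distributions are those of the original theorem. The original proof invokes a maximal inequality that rests on chaining, the contraction principle, the Hoffmann-J{\o}rgensen inequality, and a concentration inequality for suprema. We use none of these. The probabilistic part of our proof averages one product over the exchanges between the sample and an independent copy of it, and takes a union bound over one cover. The rest is a triangle inequality applied twice.
\end{abstract}

\section{Introduction}

Simultaneous inference in a high-dimensional model usually begins by showing that all the estimators of interest are close to sample averages at once. A very general result of this kind is Theorem 2.1 of Belloni, Chernozhukov, Chetverikov and Wei \cite{BCCW}. It is the main theorem of that paper: the Gaussian approximation, the bootstrap confidence bands, and the application to distribution regression obtained there are all deduced from it. In this paper we prove that theorem from first principles.

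The theorem concerns scalar parameters $\theta_{uj}$ that solve the moment conditions
\begin{equation}\label{eq:moment}
\Ep_P[\psi_{uj}(W,\theta_{uj},\eta_{uj})]=0,\quad u\in\UU,\ j\in[\pp]=\{1,\dots,\pp\}.
\end{equation}
Here $W$ has law $P$, the scores $\psi_{uj}$ are known, and the nuisance parameters $\eta_{uj}$ may be infinite-dimensional. The set $\UU\subset\mathbb R^{d_u}$ may be uncountable, and $\pp$ may far exceed the sample size $n$. Given estimators $\widehat\eta_{uj}$, one obtains $\check\theta_{uj}$ by solving the empirical version of \eqref{eq:moment} approximately, on the same sample. The theorem says that if the scores are nearly Neyman orthogonal, then, uniformly in $u$, $j$ and $P$, the error $\check\theta_{uj}-\theta_{uj}$ is close to the sample average that would describe it if $\eta_{uj}$ were known.

Orthogonality and Taylor's formula take care of the bias due to $\widehat\eta_{uj}$. The difficulty is the empirical process evaluated at the difference between an estimated score and the true one. The scores may be discontinuous and unbounded, the entropy of their class grows with $n$, and the differences are known to be small only in $L^2(P)$. In \cite{BCCW}, this term is handled by the maximal and deviation inequalities of \cite[Section 5]{CCK}. The maximal inequality extends that of \cite{vdVW} and is proved in a similar way. Symmetrization and chaining bound the process in terms of the \emph{empirical} $L^2$ radius of the class. A second symmetrization, the contraction principle, and the Hoffmann-J{\o}rgensen inequality bound this radius in terms of the process. One then solves the resulting implicit inequality. The deviation inequality comes from \cite{BBLM}.

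In our approach the empirical radius never appears. First, we note that for numbers $x_i,y_i\in[-1/4,1/4]$, the product
\begin{equation}\label{eq:product}
\prod_{i=1}^n e^{x_i+y_i}(1-2y_i)\quad\text{has average}\quad \prod_{i=1}^n e^{x_i+y_i}(1-x_i-y_i)\leq 1
\end{equation}
over the $2^n$ ways of exchanging some of the $x_i$ with the corresponding $y_i$. Second, we let $x_i$ and $y_i$ be the values of a scaled and truncated function on the sample and on an independent copy of it. The logarithm of the first product is at least $\sum_i(x_i-y_i-4y_i^2)$. Only the copy is squared here, so integrating the copy out gives the empirical process minus a \emph{population} second moment, which is what the assumptions control. Third, we pass from one function to the whole class with a single cover of relative radius $1/n$. Under the assumptions of \cite{BCCW}, this loses only a constant factor. Finally, we deduce the theorem by comparing the estimating function with two functions whose zeros are known.

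The ideas we use have a long history. Symmetrization followed by a single cover goes back to \cite{VC} and \cite[Chapter II]{Pollard}. Localization by a negative quadratic term is the method of offset, or shifted, processes in learning theory; see \cite{LRS} and \cite[Lemma 5]{ZH}. Closest to \eqref{eq:product} is the main technical lemma of \cite{GSZ}, an exponential inequality for an exchanged pair in which only one member of the pair is squared. The bound on the logarithm is the one used in \cite{CMS}. Comparison with the zero of a linearized equation is due to \cite{PP}, and is also used in \cite{BCK} and \cite{BCCW}. Our contribution is to combine these devices into a complete proof of the theorem that needs no inequality from empirical process theory. We know of no earlier proof of this kind. Later results in related settings use the inequality of \cite{CCK}, as in \cite{QM}, or extend it, as in \cite{CC}. Sample splitting \cite{DML} and stability conditions \cite{CSA} remove entropy restrictions on the nuisance estimators, but change the estimator or the hypotheses.

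We write $\En$ for the average over an i.i.d.\ sample $(W_i)_{i=1}^n$ from $P$, $\Gn=\sqrt n(\En-\Ep_P)$ for the empirical process, $\|\cdot\|_{P,q}$ for the norm of $L^q(P)$, and $N(\epsilon,\mF,\|\cdot\|)$ for covering numbers. The letter $Q$ denotes a finitely discrete probability measure under which the relevant envelope has positive norm. As in \cite{BCCW}, ``suitably measurable'' means image admissible Suslin \cite[Section 5.3]{Dudley}. Section \ref{sec:main} states the theorem, Section \ref{sec:lemma} states the only lemma, and the appendices prove both.

\section{Bahadur Representation for Function-Valued Parameters Based on Moment Conditions}\label{sec:main}

In this section, we recall the setting of \cite{BCCW} and state the theorem. We keep the numbering of the conditions used there.

For each $(u,j)\in\UU\times[\pp]$, the parameter $\theta_{uj}$ belongs to an interval $\Theta_{uj}\subset\mathbb R$, possibly unbounded, and $\eta_{uj}$ belongs to a convex subset $T_{uj}$ of a space with norm $\|\cdot\|_e$. A non-random set $\mT_{uj}\subset T_{uj}$ will contain the likely values of $\widehat\eta_{uj}$. Let $\delta_n$, $\Delta_n$ and $\tau_n$ be positive sequences tending to zero. The estimators $\check\theta_{uj}\in\Theta_{uj}$ are required to satisfy
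\begin{equation}\label{eq:analog}
\big|\En[\psi_{uj}(W,\check\theta_{uj},\widehat\eta_{uj})]\big|\leq\inf_{\theta\in\Theta_{uj}}\big|\En[\psi_{uj}(W,\theta,\widehat\eta_{uj})]\big|+\epsilon_n,\quad u\in\UU,\ j\in[\pp],
\end{equation}
with $\epsilon_n=o(\delta_nn^{-1/2})$. Put
\begin{gather*}
m_{uj}(\theta,\eta)=\Ep_P[\psi_{uj}(W,\theta,\eta)],\qquad J_{uj}=\partial_\theta m_{uj}(\theta,\eta_{uj})\big|_{\theta=\theta_{uj}},\\
\mS_n=\Ep_P\Big[\sup_{u\in\UU,j\in[\pp]}\big|\sqrt n\En[\psi_{uj}(W,\theta_{uj},\eta_{uj})]\big|\Big].
\end{gather*}
Fix constants $c_0,C_0,\omega>0$, $q\geq2$ and $n_0\geq3$, and positive sequences $B_{1n}\geq1$, $B_{2n}$, $K_n$, $v_n\geq1$ and $a_n\geq n\vee K_n$. The law $P$ ranges over a set $\mathcal P_n$. These constants and sequences, like $\delta_n$, $\Delta_n$, $\tau_n$ and $\epsilon_n$, are the same for all $P\in\mathcal P_n$.

\begin{definition}[Near-orthogonality]
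The score $\psi_{uj}$ is nearly orthogonal on $\mT_{uj}$ if, for every $\eta\in\mT_{uj}$, the function $r\mapsto m_{uj}(\theta_{uj},\eta_{uj}+r(\eta-\eta_{uj}))$ is differentiable on $[0,1)$ and its derivative at zero is at most $C_0\delta_nn^{-1/2}$ in absolute value.
\end{definition}

The first assumption concerns the population problem.

\begin{assumption}[Moment conditions]\label{as:moment}
Whenever $n\geq n_0$, $P\in\mathcal P_n$ and $(u,j)\in\UU\times[\pp]$: (i) Equation \eqref{eq:moment} holds, and every point within distance $C_0n^{-1/2}\mS_n\log n$ of $\theta_{uj}$ lies in $\Theta_{uj}$. (ii) The function $m_{uj}$ is twice continuously Gateaux-differentiable on $\Theta_{uj}\times\mT_{uj}$. (iii) The score $\psi_{uj}$ is nearly orthogonal on $\mT_{uj}$. (iv) We have $c_0\leq|J_{uj}|\leq C_0$, and $|m_{uj}(\theta,\eta_{uj})|\geq2^{-1}|J_{uj}(\theta-\theta_{uj})|\wedge c_0$ on $\Theta_{uj}$. (v) If $r\in[0,1)$, $\theta\in\Theta_{uj}$ and $\eta\in\mT_{uj}$, then, with $t=|\theta-\theta_{uj}|\vee\|\eta-\eta_{uj}\|_e$,
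\begin{itemize}
\item[(a)] $\|\psi_{uj}(\cdot,\theta,\eta)-\psi_{uj}(\cdot,\theta_{uj},\eta_{uj})\|_{P,2}^2\leq C_0t^\omega$,
\item[(b)] $|\partial_rm_{uj}(\theta,\eta_{uj}+r(\eta-\eta_{uj}))|\leq B_{1n}\|\eta-\eta_{uj}\|_e$,
\item[(c)] $|\partial_r^2m_{uj}(\theta_{uj}+r(\theta-\theta_{uj}),\eta_{uj}+r(\eta-\eta_{uj}))|\leq B_{2n}t^2$.
\end{itemize}
\end{assumption}

Smoothness is asked only of the expected scores. As in \cite{BCCW}, the role of part (ii) is to justify the mean value theorem and Taylor's formula along the segments in (v-b) and (v-c). The second assumption concerns the nuisance estimators.

\begin{assumption}[Nuisance estimators]\label{as:nuisance}
Whenever $n\geq n_0$ and $P\in\mathcal P_n$: (i) The event that $\widehat\eta_{uj}\in\mT_{uj}$ for all $(u,j)$ has probability at least $1-\Delta_n$. (ii) Every $\eta\in\mT_{uj}$ satisfies $\|\eta-\eta_{uj}\|_e\leq\tau_n$. (iii) Every $\mT_{uj}$ contains $\eta_{uj}$. (iv) The class
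$$
\mF_1=\{\psi_{uj}(\cdot,\theta,\eta)\colon u\in\UU,\ j\in[\pp],\ \theta\in\Theta_{uj},\ \eta\in\mT_{uj}\}
$$
is suitably measurable and has a measurable envelope $F_1$ such that $\|F_1\|_{P,q}\leq K_n$ and
\begin{equation}\label{eq:entropy}
\sup_Q\log N(\epsilon\|F_1\|_{Q,2},\mF_1,\|\cdot\|_{Q,2})\leq v_n\log(a_n/\epsilon),\quad0<\epsilon\leq1.
\end{equation}
(v) Every $f\in\mF_1$ satisfies $c_0\leq\|f\|_{P,2}\leq C_0$. (vi) With $H_n=v_n\log a_n$,
\begin{itemize}
\item[(a)] $(H_n/n)^{1/2}\leq C_0\tau_n$,
\item[(b)] $(B_{1n}\tau_n+\mS_n\log n/\sqrt n)^{\omega/2}H_n^{1/2}+n^{-1/2+1/q}K_nH_n\leq C_0\delta_n$,
\item[(c)] $n^{1/2}B_{1n}^2B_{2n}\tau_n^2\leq C_0\delta_n$.
\end{itemize}
\end{assumption}

We can now state the result, which is Theorem 2.1 of \cite{BCCW}.

\begin{theorem}[Uniform Bahadur representation]\label{thm:main}
Suppose that Assumptions \ref{as:moment} and \ref{as:nuisance} hold and that the estimators $\check\theta_{uj}$ satisfy \eqref{eq:analog}. Let $\sigma_{uj}=|J_{uj}|^{-1}\|\psi_{uj}(\cdot,\theta_{uj},\eta_{uj})\|_{P,2}$ and $\bar\psi_{uj}=-\sigma_{uj}^{-1}J_{uj}^{-1}\psi_{uj}(\cdot,\theta_{uj},\eta_{uj})$. Then
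$$
R_n:=\sup_{u\in\UU,j\in[\pp]}\big|\sqrt n\sigma_{uj}^{-1}(\check\theta_{uj}-\theta_{uj})-\Gn\bar\psi_{uj}\big|=O_P(\delta_n)
$$
uniformly over $P\in\mathcal P_n$. That is, $\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}\Pr_P(R_n>C\delta_n)\to0$ as $C\to\infty$, with outer probability if $R_n$ is not measurable.
\end{theorem}

\begin{remark}[On the conditions of Theorem \ref{thm:main}]
The proof uses the entropy bound \eqref{eq:entropy} only at $\epsilon=1/n$. It uses neither the inequality $a_n\geq K_n$ nor the term $\mS_n\log n/\sqrt n$ in Assumption \ref{as:nuisance}(vi-b), and it needs the lower bound in Assumption \ref{as:nuisance}(v) only for the true scores. The theorem therefore remains true when the assumptions are weakened in these ways.\qed
\end{remark}

\begin{remark}[On simultaneous confidence bands]
Corollaries 2.1 and 2.2 of \cite{BCCW} give a Gaussian approximation and bootstrap confidence bands under further conditions. They combine the statement of Theorem \ref{thm:main} with earlier Gaussian coupling and anti-concentration results. Those deductions are unchanged, and we do not reprove them.\qed
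\end{remark}

\section{A Local Maximal Inequality from a Single Cover}\label{sec:lemma}

In this section, we state the bound on the empirical process that is used for Theorem \ref{thm:main}. Appendix \ref{app:lemma} derives it from \eqref{eq:product}.

\begin{lemma}[Local maximal inequality]\label{lem:max}
Let $\mF$ be a suitably measurable class with a measurable envelope $F$. Suppose that, for some $q\geq2$, $K>0$ and $H\geq1$,
$$
\|F\|_{P,q}\leq K\quad\text{and}\quad\sup_Q\log N(n^{-1}\|F\|_{Q,2},\mF,\|\cdot\|_{Q,2})\leq2H.
$$
For $s>0$, let $\mD_s=\{f-g\colon f,g\in\mF\cup\{0\},\ \|f-g\|_{P,2}\leq s\}$ and $Z(s)=\sup_{d\in\mD_s}|\Gn d|$. Then
$$
\Ep_P[Z(s)]\leq13s\sqrt H+76n^{-1/2+1/q}KH.
$$
\end{lemma}

\begin{remark}[Why chaining is not needed]
For a class with entropy at most $v\log(a/\epsilon)$, the lemma applies with $H=v\log(a\vee n)$. The chaining bound of \cite[Corollary 5.1]{CCK} can be better when $a$ is small, since it need not contain $\log n$. In Assumption \ref{as:nuisance}, however, $a_n\geq n$. The lemma then gives the same order as the bounds used in \cite{BCCW}.\qed
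\end{remark}

\appendix

\section{Proofs for Section \ref{sec:main}}

\subsection*{Proof of Theorem \ref{thm:main}}
The first step selects an event of high probability. The other two are deterministic.

\medskip
{\bf Step 1.} (The event). Fix $\alpha\in(0,1)$ and set
$$
A=89C_0^2/\alpha,\qquad L=2(2A+2+C_0)/c_0,\qquad\rho_n=LB_{1n}\tau_n,\qquad s_n=(C_0\rho_n^\omega)^{1/2}.
$$
We have $\rho_n\geq\tau_n$, because $c_0\leq C_0$ and $B_{1n}\geq1$. Since $H_n\geq\log3>1$, Assumption \ref{as:nuisance}(vi-a,b) gives $n^{-1/2}\leq C_0\tau_n$ and $\rho_n\to0$. Hence, for all $n$ beyond a threshold that does not depend on $P$,
$$
\rho_n<1,\qquad\delta_n\leq1,\qquad\epsilon_n\leq\delta_nn^{-1/2}\leq C_0\tau_n.
$$
As $a_n\geq n$, the bound \eqref{eq:entropy} at $\epsilon=1/n$ is at most $2H_n$. So Lemma \ref{lem:max} applies to $\mF_1$ with $H=H_n$ and $K=K_n$. By Assumption \ref{as:nuisance}(vi-a,b), it yields
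\begin{align*}
\Ep_P[Z(C_0)]&\leq13C_0\sqrt{H_n}+76C_0\delta_n\leq89C_0\sqrt{H_n}\leq\alpha A\sqrt n\tau_n,\\
\Ep_P[Z(s_n)]&\leq13s_n\sqrt{H_n}+76C_0\delta_n\leq\alpha A'\delta_n,
\end{align*}
where $A'=(13C_0^{3/2}L^{\omega/2}+76C_0)/\alpha$. By Markov's inequality and Assumption \ref{as:nuisance}(i), with probability at least $1-2\alpha-\Delta_n-(c_0C_0\log n)^{-1}$ we have
\begin{gather}
Z(C_0)\leq A\sqrt n\tau_n,\qquad Z(s_n)\leq A'\delta_n,\label{eq:event1}\\
\widehat\eta_{uj}\in\mT_{uj}\quad\text{and}\quad|\En[\psi_{uj}(W,\theta_{uj},\eta_{uj})]|\leq c_0C_0n^{-1/2}\mS_n\log n\quad\text{for all }(u,j).\label{eq:event2}
\end{gather}
Since $\alpha$ is arbitrary, it suffices to bound $R_n/\delta_n$ on this event by a constant depending only on $\alpha$, $c_0$, $C_0$ and $\omega$.

\medskip
{\bf Step 2.} (Comparison with the population moment). Fix $(u,j)$ and drop these indices, writing $\theta_0$ and $\eta_0$ for the true values. Let $\psi_0=\psi(\cdot,\theta_0,\eta_0)$ and $\Psi(\theta)=\En[\psi(W,\theta,\widehat\eta)]$. If a function $\Phi$ vanishes at some $\theta^*\in\Theta$, and $|\Psi-\Phi|\leq b$ at the two points $\theta^*$ and $\check\theta$, then \eqref{eq:analog} gives
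\begin{equation}\label{eq:compare}
|\Phi(\check\theta)|\leq|\Psi(\check\theta)|+b\leq|\Psi(\theta^*)|+\epsilon_n+b\leq2b+\epsilon_n.
\end{equation}
Take $\Phi=m(\cdot,\eta_0)$ and $\theta^*=\theta_0$. We have $\mF_1\subset\mD_{C_0}$ by Assumption \ref{as:nuisance}(v). So, by \eqref{eq:event1} and Assumptions \ref{as:moment}(v-b) and \ref{as:nuisance}(ii), every $\theta\in\Theta$ satisfies
$$
|\Psi(\theta)-m(\theta,\eta_0)|\leq n^{-1/2}Z(C_0)+|m(\theta,\widehat\eta)-m(\theta,\eta_0)|\leq(A+1)B_{1n}\tau_n.
$$
Thus \eqref{eq:compare} gives $|m(\check\theta,\eta_0)|\leq(2A+2+C_0)B_{1n}\tau_n=c_0\rho_n/2$. Since $\rho_n<1$, Assumption \ref{as:moment}(iv) implies $|\check\theta-\theta_0|\leq\rho_n$.

\medskip
{\bf Step 3.} (Comparison with a linear function). Now take $\Phi(\theta)=J(\theta-\theta_0)+\En[\psi_0]$, which vanishes at $\theta^*=\theta_0-J^{-1}\En[\psi_0]$. We have $\theta^*\in\Theta$ by \eqref{eq:event2} and Assumption \ref{as:moment}(i,iv). Also, $\psi_0\in\mF_1$ has mean zero, so $|\theta^*-\theta_0|\leq A\tau_n/c_0\leq\rho_n$ by \eqref{eq:event1}. For $\theta\in\{\theta^*,\check\theta\}$, we therefore have $|\theta-\theta_0|\vee\|\widehat\eta-\eta_0\|_e\leq\rho_n$. Write
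$$
\Psi(\theta)-\Phi(\theta)=n^{-1/2}\Gn\big(\psi(\cdot,\theta,\widehat\eta)-\psi_0\big)+\big(m(\theta,\widehat\eta)-J(\theta-\theta_0)\big).
$$
The argument of $\Gn$ belongs to $\mD_{s_n}$ by Assumption \ref{as:moment}(v-a). By Taylor's formula and Assumption \ref{as:moment}(iii,v-c), the last term is at most $C_0\delta_nn^{-1/2}+B_{2n}\rho_n^2/2$ in absolute value. Hence \eqref{eq:event1} and Assumption \ref{as:nuisance}(vi-c) show that \eqref{eq:compare} holds with $b=(A'+C_0+C_0L^2/2)\delta_nn^{-1/2}$. Since $\sigma|J|=\|\psi_0\|_{P,2}\geq c_0$, we conclude that
$$
\big|\sqrt n\sigma^{-1}(\check\theta-\theta_0)-\Gn\bar\psi\big|=\frac{\sqrt n|\Phi(\check\theta)|}{\sigma|J|}\leq\frac{2A'+2C_0+C_0L^2+1}{c_0}\,\delta_n.
$$
The constant does not depend on $u$, $j$, $n$ or $P$, and the theorem follows.\qed

\section{Proofs for Section \ref{sec:lemma}}\label{app:lemma}

\subsection*{Proof of Lemma \ref{lem:max}}
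The suprema below are taken over a Suslin parameter set, of functions that are jointly measurable in the parameter and the data. Such suprema are universally measurable \cite[Section 5.3]{Dudley}, so their expectations are defined and Fubini's theorem applies.

\medskip
{\bf Step 1.} (One vector). For $z=(x,y)\in[-1/4,1/4]^{2n}$, let
$$
V(z)=\sum_{i=1}^n(x_i-y_i-4y_i^2).
$$
For $I\subset[n]$, let $V_I(z)$ be the value of $V$ after $x_i$ and $y_i$ are exchanged for all $i\in I$. Its partial derivatives are at most $3$ in absolute value, so $V_I$ is $3$-Lipschitz for the $\ell_1$-norm.

On $(-\infty,1/2]$, the function $\log(1-t)+t+t^2$ has derivative $t(1-2t)/(1-t)$, and so is smallest at $t=0$, where it vanishes. Taking $t=2y_i$ gives $e^{V(z)}\leq\prod_ie^{x_i+y_i}(1-2y_i)$. We apply this bound to each exchanged vector and average one factor at a time. Since $1-t\leq e^{-t}$, this gives
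\begin{equation}\label{eq:swap}
2^{-n}\sum_{I\subset[n]}e^{V_I(z)}\leq\prod_{i=1}^ne^{x_i+y_i}(1-x_i-y_i)\leq1.
\end{equation}

\medskip
{\bf Step 2.} (One cover). Put $M=n^{1/q}K$ and $\lambda=(8M+s\sqrt{n/H})^{-1}$. Let $(W_i')_{i=1}^n$ be an independent copy of the sample. For $d\in\mD_s$, define
$$
\tilde d=d\cdot1\{F\leq M\},\qquad z_d=\lambda\big(\tilde d(W_1),\dots,\tilde d(W_n),\tilde d(W_1'),\dots,\tilde d(W_n')\big).
$$
Since $|\tilde d|\leq2M$ and $8\lambda M\leq1$, we have $z_d\in[-1/4,1/4]^{2n}$.

Fix the $2n$ observations, and let $Q$ be the empirical distribution of those at which $F\leq M$. Then $\|F\|_{Q,2}\leq M$, so $\mF\cup\{0\}$ splits into at most $2e^{2H}$ cells of $L^2(Q)$-diameter at most $2M/n$. Taking pairs of cells, we split $\mD_s$ into at most $4e^{4H}$ cells of diameter at most $4M/n$. For $d$ and $d'$ in the same cell,
$$
\|z_d-z_{d'}\|_1\leq2n\lambda\|d-d'\|_{Q,2}\leq8\lambda M\leq1.
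$$
(If no observation has $0<F\leq M$, then all $z_d$ vanish and one cell suffices.) Thus each $V_I(z_d)$ varies by at most $3$ within a cell. Summing \eqref{eq:swap} over one representative of each cell, we get
$$
2^{-n}\sum_{I\subset[n]}\exp\Big(\sup_{d\in\mD_s}V_I(z_d)\Big)\leq4e^{4H+3}\leq e^{9H}.
$$
This holds for all values of the observations. Exchanging $W_i$ and $W_i'$ for $i\in I$ preserves their joint law, so the $2^n$ summands have the same expectation. By Jensen's inequality,
\begin{equation}\label{eq:offset}
\Ep_P\Big[\sup_{d\in\mD_s}V(z_d)\Big]\leq9H.
\end{equation}

\medskip
{\bf Step 3.} (Integrating out the copy). For every $d\in\mD_s$,
$$
\Ep_P[V(z_d)\mid W_1,\dots,W_n]=\lambda\sqrt n\,\Gn\tilde d-4n\lambda^2\|\tilde d\|_{P,2}^2\geq\lambda\sqrt n\,\Gn\tilde d-4n\lambda^2s^2.
$$
The left-hand side is at most the conditional expectation of the supremum in \eqref{eq:offset}. Hence, by the choice of $\lambda$,
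$$
\Ep_P\Big[\sup_{d\in\mD_s}\Gn\tilde d\Big]\leq\frac{9H}{\lambda\sqrt n}+4\sqrt n\lambda s^2\leq\frac{72MH}{\sqrt n}+13s\sqrt H.
$$
Moreover, $|d-\tilde d|\leq2F\cdot1\{F>M\}\leq2F^qM^{1-q}$, so that
$$
\Ep_P\Big[\sup_{d\in\mD_s}\Gn(d-\tilde d)\Big]\leq4\sqrt nK^qM^{1-q}=\frac{4M}{\sqrt n}\leq\frac{4MH}{\sqrt n}.
$$
Since $\mD_s=-\mD_s$, we have $Z(s)=\sup_{d\in\mD_s}\Gn d$. Adding the last two displays proves the lemma.\qed

\end{document}
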